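\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\hp}{\widehat{\bp}}
\newcommand{\hq}{\widehat{\bq}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\reduce}{\mathrm{reduce}}

\title{On the Symmetry Required for High Accuracy\\ Universal Property Estimation}
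\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Jiang, Shiragur and Sidford \cite{CJSS22} gave an efficient plug-in estimator that competes with property-specific estimators down to accuracy $n^{-1/3}$, provided the property is invariant under all permutations of the domain. We determine how far this hypothesis can be weakened. For \emph{every} permutation group $G$, the accuracy threshold for $G$-invariant properties is, up to polylogarithmic factors,
\[
\epsilon_G(n)=\min_{L}\sqrt{1/L^{2}+\log Z_G(L)/n}\,,
\]
where $Z_G(L)$ is the number of $L$-colorings of the domain up to $G$. Our main result is the lower bound: every plug-in estimator errs by about $\epsilon_G(n)$ on some $G$-invariant Lipschitz property that can be estimated to accuracy $O(n^{-1/2})$. A polynomial time estimator matches it. Consequently, the threshold $n^{-1/3+o(1)}$ holds exactly when $G$ contains the alternating groups of $n^{o(1)}$ sets that cover all but $n^{1/3+o(1)}$ elements.
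\end{abstract}

\section{Introduction}

A plug-in estimator receives $n$ independent samples from an unknown distribution $\bp$ on a domain $\D$, computes one distribution $\hp$, and reports $f(\hp)$ for whichever property $f(\bp)$ is requested. It is \emph{universal} for a class of properties if, on each member of the class, it does about as well as an estimator designed for that member.

Universal estimators exist for symmetric properties. \cite{ADOS17} proved that plugging in the profile maximum likelihood (PML) distribution doubles the error of any competing estimator and amplifies its failure probability by at most $\exp(3\sqrt n)$. Good estimators typically fail with probability about $\exp(-n\epsilon^2)$, so an amplification of $\exp(B)$ is harmless when $\epsilon\gg\sqrt{B/n}$. \cite{HS21} lowered $B$ to $n^{1/3+c}$ for any constant $c>0$, and \cite{Han21} showed that the exponent $1/3$ is tight. Polynomial time estimators reached $\epsilon\gg n^{-1/6}$ in \cite{CSS19}, then $\epsilon\gg n^{-1/4}$ in \cite{ACSS21,ACSS20}, and finally $\epsilon\gg n^{-1/3}$ in \cite{CJSS22}.

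With the exponent settled, the room for improvement lies in the hypothesis, since many properties have only partial symmetry. The distance to a reference distribution is invariant under the permutations that preserve the reference. The distance of a joint distribution from independence is invariant under permutations of rows and of columns. Properties of a weighted graph, observed by sampling edges, are invariant under permutations of vertices.

The statistical argument of \cite{CJSS22} suggests what to expect in these cases. It rounds $\bp$ to a grid of $L$ probability values, at a cost of $\exp(\widetilde O(n/L^2))$, and takes a union bound over grid distributions up to relabeling. Symmetry enters only in this count. For a permutation group $G$ the count is given by P\'olya's cycle index,
\[
Z_G(L)\defeq\#\{\text{orbits of $G$ on }[L]^{\D}\}=\frac1{|G|}\sum_{g\in G}L^{\mathrm{cycles}(g)}\,,
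\]
and the argument gives the amplification exponent and accuracy threshold
\begin{equation}\label{eq:B}
B_G(n)\defeq\min_{L\in[n]}\Big(\frac{n}{L^2}+\log Z_G(L)\Big),\qquad
\epsilon_G(n)\defeq\sqrt{B_G(n)/n}\,.
\end{equation}
For the symmetric group of a large domain, $\log Z_G(L)=\widetilde\Theta(L)$ and we recover $n^{-1/3}$. A union bound ignores most of the structure of $G$, which raises the following question:
\begin{center}
\emph{Is there any group for which some plug-in estimator beats the discretize-and-count bound?}
\end{center}
We prove that there is none, up to polylogarithmic factors. The lower bound places no restriction on the group or on the estimator, and it persists when the estimator receives polynomially more samples than its competitor. We also attain the bound in polynomial time for every group.

The main difficulty is that the colorings counted by $Z_G(L)$ may be spread over far more elements than $n$ samples can resolve, so they need not be statistically distinguishable. We prove a structure theorem that converts the count into one coloring of controlled support size, with few colors, that identifies every element it colors. From this coloring we build an invariant property that is easy to estimate on the entire simplex, but whose value no plug-in estimator can reproduce. The same theorem shows that the useful symmetry of any group comes from permuting the rows of disjoint tables, and this yields the efficient estimator.

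\paragraph{Organization:} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:results} presents the results and earlier work. Section~\ref{sec:rigid} reduces the lower bound to finding a coloring, and Section~\ref{sec:structure} describes how to find it. Section~\ref{sec:main} combines the two. The remaining proofs are in the appendix.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{General notation:} The domain $\D$ has finite size $N\ge2$, and $\lambda\defeq\lceil\log_2(8nN)\rceil\ge4$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ suppress fixed powers of $\lambda$, and implied constants never depend on $G$. We write $a\gg b$ if $a\ge bn^{c}$ for a constant $c>0$. Statements that involve $\gg$ or $n^{o(1)}$ assume $\log N=n^{o(1)}$. The histogram of $n$ samples is $X\in\mathbb Z_{\ge0}^{\D}$, and $\PP_\bp,\E_\bp$ refer to sampling from $\bp$. Estimators may be randomized. For a nonzero vector $\bq\ge0$ we put $\bar\bq\defeq\bq/\|\bq\|_1$.

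\paragraph{Groups and properties:} $\Sym$ and $\Alt$ denote symmetric and alternating groups. A group $G\le\Sym(\D)$ acts on vectors by $(gv)_{gx}=v_x$. A property is a real function $f$ of a distribution on $\D$. It is \emph{$G$-invariant} if $f(g\bp)=f(\bp)$ for all $g\in G$, and \emph{$1$-Lipschitz} if $|f(\bp)-f(\bq)|\le\|\bp-\bq\|_1$. We call $f$ \emph{sub-Gaussian} (at sample size $n$) if some estimator $\widehat f$ satisfies
\[
\PP_\bp\big(|\widehat f(X)-f(\bp)|\ge\epsilon\big)\le2\exp(-n\epsilon^2/2)\qquad\text{for all $\bp$ and all $\epsilon>0$.}
\]

\paragraph{Concentration:} If changing one sample changes a statistic $T(X)$ by at most $2/n$, then McDiarmid's inequality gives, for all $t>0$,
\begin{equation}\label{eq:mcd}
\PP(T\ge\E T+t)\le e^{-nt^2/2}\qquad\text{and}\qquad\PP(T\le\E T-t)\le e^{-nt^2/2}\,.
\end{equation}

\section{Results}\label{sec:results}

We begin with the lower bound (Theorem~\ref{thm:lower}) and then state the estimator that matches it (Theorem~\ref{thm:upper}). In the lower bound, the plug-in estimator receives $\kappa$ times as many samples as its competitor.

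\begin{theorem}[Lower bound for every group]\label{thm:lower}
There is an absolute constant $C$ for which the following holds. Let $G\le\Sym(\D)$, and let $n,\kappa\ge1$ be integers with $B_G(n)\ge C\lambda^{19}\kappa^6$. For every estimator that maps $\kappa n$ samples to a distribution $\hp$, there are a distribution $\bp$ and a $G$-invariant, $1$-Lipschitz property $f$, sub-Gaussian at sample size $n$, such that
\[
\PP_\bp\Big(|f(\hp)-f(\bp)|\ge\frac{\epsilon_G(n)}{C\lambda^{10}\kappa^3}\Big)\ge0.99\,.
\]
\end{theorem}

For $\kappa=1$, the hypothesis excludes only the case $\epsilon_G(n)=\widetilde O(n^{-1/2})$, where the next theorem shows that plugging in costs at most a polylogarithmic factor on sub-Gaussian properties.

\begin{theorem}[Efficient estimator for every group]\label{thm:upper}
There is a randomized polynomial time algorithm that, given generators of $G$ and $n$ samples, outputs a distribution $\hp$ with the following guarantee. Suppose $f$ is $G$-invariant and some estimator satisfies $\PP_\bp(|\widehat f(X)-f(\bp)|\ge\epsilon)\le\delta$ for all $\bp$. Then for all $\bp$ and all $c\in(0,1)$,
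\[
\PP_\bp\big(|f(\hp)-f(\bp)|\ge2\epsilon\big)\le\delta^{1-c}\exp\big(\widetilde O(B_G(n))/c\big)\,.
\]
\end{theorem}

\paragraph{Applications:} Outside the excluded case, the two theorems show that the best accuracy one plug-in estimator can guarantee on each sub-Gaussian $G$-invariant property is $\widetilde\Theta(\epsilon_G(n))$. We can describe all the groups that benefit from the improvement of \cite{CJSS22} over $n^{-1/4}$.

\begin{cor}[Groups that go beyond $n^{-1/4}$]\label{cor:char}
Fix $\alpha\in(1/4,1/3]$, and let $\D$ and $G$ vary with $n$. Then $\epsilon_G(n)\le n^{-\alpha+o(1)}$ if and only if $G\ge\Alt(\D_1)\times\dots\times\Alt(\D_t)$ for some $t\le n^{1-3\alpha+o(1)}$ disjoint sets $\D_i$ that cover all but $n^{1-2\alpha+o(1)}$ elements of $\D$.
\end{cor}

The case $\alpha=1/3$ says exactly how much symmetry can be dropped from the theorem of \cite{CJSS22} without changing its exponent. Further barriers appear as the symmetries become less local.

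\begin{cor}[A hierarchy of barriers]\label{cor:degree}
If every nonidentity permutation in $G$ moves more than $3(d-1)$ elements, then $\epsilon_G(n)=\widetilde\Omega\big(\min(n^{-1/(d+2)},\sqrt{N/n})\big)$. In particular, if $G$ contains no transposition and no $3$-cycle, and $N\ge\sqrt n$, then $\epsilon_G(n)=\widetilde\Omega(n^{-1/4})$.
\end{cor}

The table below evaluates the threshold in several cases. Here $\epsilon_0\defeq\min(1,\sqrt{N/n})$ is the threshold with no symmetry at all.
\begin{center}
\begin{tabular}{ll}
\toprule
Symmetries & $\epsilon_G(n)$, up to $\widetilde\Theta$\\
\midrule
All permutations & $\min(\epsilon_0,\,n^{-1/3})$\\
Permutations within each of $t$ equal categories & $\min(\epsilon_0,\,(t/n)^{1/3})$\\
Row permutations of a table with $d=O(1)$ columns & $\min(\epsilon_0,\,n^{-1/(d+2)})$\\
Row and column permutations of a square table & $\epsilon_0$\\
Vertex permutations acting on edges; cyclic shifts & $\epsilon_0$\\
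\bottomrule
\end{tabular}
\end{center}

\paragraph{Tightness of our result:} Suppose a plug-in estimator converts every guarantee $(\epsilon,\delta)$ for a $G$-invariant property into $(a\epsilon,\delta^{c}e^{A})$, for any constants $a,c>0$. Theorem~\ref{thm:lower} with $\kappa=1$ forces $A\ge\Omega(B_G(n)/\lambda^{20})-O(1)$. Thus the exponent in Theorem~\ref{thm:upper} is optimal up to polylogarithmic factors, even if its other parameters are relaxed. Sample optimality also fails below the threshold. If $n^{-1/2}\ll\epsilon\ll\epsilon_G(n)$, take $\kappa$ to be a small power of $n$. The resulting property can be estimated to accuracy $\epsilon$ from $n$ samples, while the plug-in estimator fails with $n^{1+\Omega(1)}$ samples.

\paragraph{Comparison to previous bounds:} The closest lower bound is that of \cite{Han21}, which concerns $G=\Sym(\D)$ and additive properties $\sum_x\varphi(\bp_x)$ with $\varphi$ Lipschitz. Below accuracy $n^{-1/3}$, it shows a loss of $\sqrt{\log n}$ in error for plug-in estimators that are also accurate in sorted $\ell_1$ distance. We borrow from it the idea of attaching a different property to each hypothesis in a hypercube. Our bound holds for all groups and all estimators, and the loss is polynomial. Our properties are not additive, however, so neither result contains the other.

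On the algorithmic side, \cite{CSS19} also treat a constant number of distributions under simultaneous relabeling, which corresponds to the third row of the table. The statistical part of Theorem~\ref{thm:upper} adapts \cite{CJSS22} and the continuity lemma of \cite{HS21}. Our convex program is maximum likelihood for Poisson mixtures, whose relation to PML is discussed in \cite{HNSW25}. The new step is the reduction from an arbitrary group to this program.

\paragraph{Other related work:} Colorings that destroy all symmetries are studied under the name of distinguishing colorings \cite{CNS84,AC96}, and coloring along a tree of blocks is a standard method \cite{Pyb93}. \cite{BP94} showed that a group with subexponentially many orbits on subsets has large alternating composition factors. We need control of the number of colors and of the support size together, at every scale. Our table systems are finite analogues of the cellular structures that arise in orbit counting for infinite groups \cite{Lac92,Bra22}. The proof uses a form of Scott's lemma on subdirect products \cite{Sco80} and Bochert's commutator trick (see \cite{DM96}).

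\paragraph{Limitations of our work:} The powers of $\lambda$ are large, and we have not optimized them. The hard properties are constructed for the purpose and depend on $n$, so a particular property may well be estimated below $\epsilon_G(n)$ by plugging in. Both theorems rely on the classification of finite simple groups, through one result of \cite{Mar02}. Running times count operations on real numbers at unit cost.

\section{Hard properties from rigid colorings}\label{sec:rigid}

An invariant property cannot refer to an element by name. It can still recognize an element from the pattern of probabilities around it, and the following definition captures when this is possible.

\begin{defn}[Rigid coloring]
A \emph{partial $M$-coloring} is a map $\chi:\D\to\{0,1,\dots,M\}$. Its \emph{support} is $\{x:\chi(x)\ne0\}$, and its \emph{size} is the size of the support. Let $G_\chi\defeq\{g\in G:g\chi=\chi\}$. We call $\chi$ a \emph{$G$-rigid $M$-coloring} if $G_\chi$ fixes every element of the support.
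\end{defn}

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_1$ for which the following holds. Suppose there is a $G$-rigid $M$-coloring of size $s$, where
\begin{equation}\label{eq:cond}
s\ge C_1\kappa^2\qquad\text{and}\qquad n\ge C_1\lambda^3\kappa^4sM^2\,.
\end{equation}
Then for every estimator $\hp$ that uses $\kappa n$ samples, there are a distribution $\bp$ and a $G$-invariant, $1$-Lipschitz, sub-Gaussian property $f$ such that
\[
\PP_\bp\big(f(\hp)-f(\bp)>10^{-6}\kappa^{-1}\sqrt{s/n}\big)\ge1-e^{-s/12}\,.
\]
\end{lemma}

The proof is in Appendix~\ref{app:hard}. We encode the colors as well separated probabilities and perturb these by a hidden sign vector $u$, obtaining a distribution $\bp^u$. The property is
\begin{equation}\label{eq:f}
f_u(\bq)\defeq\E_\bq T_u(X),\qquad\text{where}\quad T_u(X)\defeq\min_{g\in G}\|X/n-g\bp^u\|_1\,.
\end{equation}
As the mean of a stable statistic, it is easy to estimate everywhere. On the other hand, any $\bq$ with $f_u(\bq)\approx f_u(\bp^u)$ reveals almost all of $u$, once we know how to align $\bq$ with the coloring. Rigidity leaves few possible alignments, and the samples contain too little information to reveal $u$.

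\section{Structure of permutation groups}\label{sec:structure}

We now describe the obstruction to large rigid colorings. If $G$ permutes the rows of a table with $d$ columns, then $L$ colors can tell apart only about $L^d$ rows. The theorem of this section says that there is essentially no other obstruction.

\begin{defn}[Table system]
A \emph{table} is an array of distinct elements of $\D$ with at least three rows. A \emph{row permutation} rearranges its rows, keeps each element in its column, and fixes the rest of $\D$. A \emph{table system} for $G$ is a family of disjoint tables all of whose even row permutations lie in $G$. If table $j$ has $m_j$ rows and $d_j$ columns, and $N_0$ elements lie in no table, define
\[
\Phi(L)\defeq N_0+\sum_jd_j\min(m_j,L^{d_j})\,.
\]
For a given $L$, table $j$ is \emph{tall} if $m_j>L^{d_j}$.
\end{defn}

\begin{theorem}[Structure theorem]\label{thm:structure}
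Every $G\le\Sym(\D)$ has a table system, computable in polynomial time from generators, with the following property. For all integers $L\ge2$ and $1\le s\le\Phi(L)/(4\lambda^2)$, there is a $G$-rigid $O(\lambda^7L)$-coloring of size between $s$ and $2\lambda s$.
\end{theorem}

Put $b\defeq2\lambda^2\ge32$. An action on $m$ objects is \emph{giant} if $m>b$ and the induced group contains $\Alt(m)$. An orbit is \emph{small} if it has at most $b$ elements. It is \emph{large} if it is equipped with an invariant partition into \emph{cells} of size at most $b$, on which the action is giant. Algorithm~\ref{alg:reduce} passes to a subgroup that has only these two kinds of orbits.

\begin{algorithm}[H]
\caption{$\reduce(G)$}\label{alg:reduce}
\begin{algorithmic}[1]
\State Let $H_0=G$. Initially no orbit is equipped with cells.
\For{$i=0,1,\dots$}
\For{each orbit $O$ of $H_i$ that is neither small nor large}
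\State Partition $O$ into at least two blocks on which $H_i$ acts primitively.
\State If this action is giant and the blocks have size at most $b$, make them the cells of $O$.
\State Otherwise call $O$ \emph{active}, and call its blocks \emph{blocks of round $i$}.
\EndFor
\State If no orbit of $H_i$ is active, return $H=H_i$.
\State Let $H_{i+1}\trianglelefteq H_i$ be the subgroup that maps each block of round $i$ to itself.
\State Equip each non-small orbit of $H_{i+1}$ inside a large orbit of $H_i$ with the restricted cells.\label{line:inherit}
\EndFor
\end{algorithmic}
\end{algorithm}

The first lemma below says that a rigid coloring with few colors can enforce the passage from $G$ to $H$, unless it reaches the desired size earlier. The second proves the theorem for $H$. Their proofs are in Appendices~\ref{app:reduce} and~\ref{app:tables}.

\begin{lemma}[Guarantees of $\reduce$]\label{lem:reduce}
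Algorithm~\ref{alg:reduce} runs in polynomial time, and each orbit of $H$ is small or large. For every integer $s\ge1$, there is a $G$-rigid $O(\lambda^6)$-coloring $\chi_1$ such that either its size lies in $[s,s+\lambda)$, or its size is less than $s$ and $G_{\chi_1}\le H$.
\end{lemma}

\begin{lemma}\label{lem:tables}
If each orbit of $H$ is small or large, then $H$ has a table system, computable in polynomial time, with the following property. For all integers $L\ge2$ and $1\le s\le\Phi(L)/(4\lambda^2)$, there is an $H$-rigid $O(\lambda L)$-coloring $\chi_2$ of size between $s$ and $(\lambda+1)s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take the table system of $H$, which is also one for $G$. In the first case of Lemma~\ref{lem:reduce}, use $\chi_1$. In the second case, color $x$ by the pair $(\chi_1(x),\chi_2(x))$, with $(0,0)$ as the color $0$. A permutation in $G$ that preserves this coloring fixes the support of $\chi_1$ pointwise and lies in $H$. Hence it also fixes the support of $\chi_2$ pointwise. The size is between $s$ and $(\lambda+2)s\le2\lambda s$.
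\end{proof}

For the table system of Theorem~\ref{thm:structure}, define the following analogue of $B_G(n)$:
\[
B'\defeq\min\Big\{n,\ \min_{2\le L\le n}\big(n/L^2+\Phi(L)\big)\Big\}\,.
\]

\begin{lemma}\label{lem:compare}
$B_G(n)/\lambda\le B'\le O(\lambda^{14})\,B_G(n)$.
\end{lemma}

\begin{proof}
For $2\le L\le n$, let $A_L\le G$ be generated by the even row permutations of the tall tables. An $L$-coloring of a tall table has two equal rows, so its $A_L$-orbit is determined by the number of rows of each of the $L^{d_j}$ kinds. This gives at most $(m_j+1)^{L^{d_j}}$ orbits for the table, and each element outside the tall tables contributes a factor $L$. Therefore, for any table system,
\begin{equation}\label{eq:ZPhi}
\log Z_G(L)\le\log Z_{A_L}(L)\le\lambda\Phi(L)\,.
\end{equation}
Since also $B_G(n)\le n$, the first inequality follows.

Given a $G$-rigid $M$-coloring of size $s$, append a bit to the color of each element of the support. By rigidity, the $2^s$ results lie in distinct orbits, so $Z_G(2M+1)\ge2^s$. Apply Theorem~\ref{thm:structure} with $s=\lfloor\Phi(L)/(4\lambda^2)\rfloor$, or use $Z_G(2)\ge3$ if this number is zero. For an absolute integer constant $C_0$ we obtain
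\[
\Phi(L)\le O(\lambda^2)\log Z_G(C_0\lambda^7L)\qquad\text{for all }L\ge2\,.
\]
Let $L^*$ attain the minimum in \eqref{eq:B}. If $L^*\ge2C_0\lambda^7$, the choice $L=\lfloor L^*/(C_0\lambda^7)\rfloor$ proves the second inequality. Otherwise $B_G(n)\ge n/(4C_0^2\lambda^{14})$, and it follows from $B'\le n$.
\end{proof}

\section{Proof of Main Result (Theorem~\ref{thm:lower})}\label{sec:main}

It remains to apply Theorem~\ref{thm:structure} at a scale that satisfies the conditions of Lemma~\ref{lem:hard}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:compare}, $n\ge B'\ge B_G(n)/\lambda\ge C\lambda^{18}\kappa^6$. Let $L=\lceil\sqrt{2n/B'}\,\rceil$. Then $2\le L\le n$ and $L^2\le8n/B'$. Since $n/L^2\le B'/2$, the definition of $B'$ gives $\Phi(L)\ge B'/2$. For a constant $C_2\ge8$, set
\[
s_0\defeq\Big\lfloor\frac{B'}{C_2\lambda^{18}\kappa^4}\Big\rfloor\le\frac{\Phi(L)}{4\lambda^2}\,.
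\]
If $C\ge2C_1C_2$, then $s_0\ge C_1\kappa^2$. Theorem~\ref{thm:structure} provides a $G$-rigid $M$-coloring with $M=O(\lambda^7L)$ and size $s\in[s_0,2\lambda s_0]$. For this coloring,
\[
\lambda^3\kappa^4sM^2=O\big(\lambda^{18}\kappa^4s_0\,n/B'\big)=O(n/C_2)\,.
\]
Choosing first $C_2$ and then $C$ large enough, both conditions in \eqref{eq:cond} hold. Lemma~\ref{lem:hard} now gives $\bp$ and $f$ for which, with probability at least $1-e^{-s/12}\ge0.99$, the error exceeds
\[
\frac{10^{-6}}{\kappa}\sqrt{\frac{s_0}{n}}\ \ge\ \frac{10^{-6}}{\kappa^3}\sqrt{\frac{B_G(n)}{2C_2\lambda^{19}n}}\ \ge\ \frac{\epsilon_G(n)}{C\lambda^{10}\kappa^3}\,.\qedhere
\]
\end{proof}

\begin{thebibliography}{HNSW25}
\small
\bibitem[AC96]{AC96} M.~O. Albertson and K.~L. Collins. Symmetry breaking in graphs. \emph{Electron. J. Combin.}, 3(1), 1996.

\bibitem[ACSS20]{ACSS20} N.~Anari, M.~Charikar, K.~Shiragur, and A.~Sidford. Instance based approximations to profile maximum likelihood. In \emph{NeurIPS}, 2020.

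\bibitem[ACSS21]{ACSS21} N.~Anari, M.~Charikar, K.~Shiragur, and A.~Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. In \emph{COLT}, 2021.

\bibitem[ADOS17]{ADOS17} J.~Acharya, H.~Das, A.~Orlitsky, and A.~T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. In \emph{ICML}, 2017.

\bibitem[BP94]{BP94} L.~Babai and L.~Pyber. Permutation groups without exponentially many orbits on the power set. \emph{J. Combin. Theory Ser. A}, 66, 1994.

\bibitem[Bra22]{Bra22} S.~Braunfeld. Monadic stability and growth rates of $\omega$-categorical structures. \emph{Proc. London Math. Soc.}, 2022. arXiv:1910.04380.

\bibitem[Cam81]{Cam81} P.~J. Cameron. Finite permutation groups and finite simple groups. \emph{Bull. London Math. Soc.}, 13, 1981.

\bibitem[CJSS22]{CJSS22} M.~Charikar, Z.~Jiang, K.~Shiragur, and A.~Sidford. On the efficient implementation of high accuracy optimality of profile maximum likelihood. In \emph{NeurIPS}, 2022. arXiv:2210.06728.

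\bibitem[CNS84]{CNS84} P.~J. Cameron, P.~M. Neumann, and J.~Saxl. On groups with no regular orbits on the set of subsets. \emph{Arch. Math.}, 43, 1984.

\bibitem[CSS19]{CSS19} M.~Charikar, K.~Shiragur, and A.~Sidford. Efficient profile maximum likelihood for universal symmetric property estimation. In \emph{STOC}, 2019.

\bibitem[CT06]{CT06} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[DM96]{DM96} J.~D. Dixon and B.~Mortimer. \emph{Permutation Groups}. Springer, 1996.

\bibitem[Gol10]{Gol10} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.}, 38, 2010.

\bibitem[Han21]{Han21} Y.~Han. On the high accuracy limitation of adaptive property estimation. In \emph{AISTATS}, 2021. arXiv:2008.11964.

\bibitem[HNSW25]{HNSW25} Y.~Han, J.~Niles-Weed, Y.~Shen, and Y.~Wu. Besting Good--Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

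\bibitem[HS21]{HS21} Y.~Han and K.~Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. In \emph{SODA}, 2021.

\bibitem[Lac92]{Lac92} A.~H. Lachlan. $\aleph_0$-categorical tree-decomposable structures. \emph{J. Symbolic Logic}, 57, 1992.

\bibitem[Mar02]{Mar02} A.~Mar\'oti. On the orders of primitive groups. \emph{J. Algebra}, 258, 2002.

\bibitem[Pyb93]{Pyb93} L.~Pyber. Asymptotic results for permutation groups. In \emph{Groups and Computation}, DIMACS Series 11, 1993.

\bibitem[Sco80]{Sco80} L.~L. Scott. Representations in characteristic $p$. In \emph{The Santa Cruz Conference on Finite Groups}, Proc. Sympos. Pure Math. 37, 1980.

\bibitem[Ser03]{Ser03} \'A.~Seress. \emph{Permutation Group Algorithms}. Cambridge University Press, 2003.
\end{thebibliography}

\appendix

\section{Proof for Lemma~\ref{lem:hard}}\label{app:hard}

Throughout this section, \eqref{eq:cond} holds with $C_1$ sufficiently large, and
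\[
\sigma\defeq\frac1{\sqrt{sn}},\qquad\rho\defeq s\sigma=\sqrt{\frac sn},\qquad\eta\defeq\frac{\sigma}{10\sqrt\kappa},\qquad\gamma\defeq\frac{10^{-6}}{\kappa}\,.
\]

\paragraph{Construction:} Let $\chi$ be the rigid coloring and $S$ its support. Define a distribution on $S$ by
\[
\bp^\circ_x\defeq\frac{M+\chi(x)}{\sum_{y\in S}(M+\chi(y))}\in\Big[\frac1{2s},\frac2s\Big]\,.
\]
Elements of different colors, including the color $0$, have probabilities at least $1/(2sM)$ apart. Choose $k=\lfloor s/2\rfloor$ disjoint pairs $(x_i,y_i)$ in $S$. For $u\in\{\pm1\}^k$, obtain $\bp^u$ from $\bp^\circ$ by adding $\eta u_i$ at $x_i$ and subtracting it at $y_i$. Since $n\ge C_1s$, we have $\bp^u_x\in[1/(4s),4/s]$ on $S$.

Define $T_u$ and $f_u$ by \eqref{eq:f}. Both are $G$-invariant. One sample changes $T_u$ by at most $2/n$, so $f_u$ is sub-Gaussian by \eqref{eq:mcd}. Samples from $\bq$ and $\bq'$ can be coupled to differ in $n\|\bq-\bq'\|_1/2$ positions on average, so $f_u$ is $1$-Lipschitz.

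We first measure the effect of an error in a single coordinate.

\begin{lemma}\label{lem:coord}
Let $e(a,w)\defeq\E|\Bin(n,a)/n-w|$. For $w\in[1/(4s),4/s]$ and $a\in[0,1]$, we have $e(w,w)\le2\sigma$ and
\[
e(a,w)-e(w,w)\ge\frac{\sigma}{800\kappa}\,\mathbf 1\{|a-w|\ge\eta\}-\frac{11}{n}\,.
\]
\end{lemma}

\begin{proof}
Let $v_a=\sqrt{a(1-a)/n}$. Then $v_w\in[\sigma/3,2\sigma]$ and $e(w,w)\le v_w\le2\sigma$. If $|a-w|\ge3\sigma$, then $e(a,w)\ge3\sigma$ by Jensen's inequality, and we are done.

Otherwise $|v_a-v_w|\le|a-w|/(nv_w)\le9/n$. We use the mean central limit theorem \cite{Gol10}: a sum of independent centered variables $\xi_i$ with total variance one is within Wasserstein-$1$ distance $\sum_i\E|\xi_i|^3$ of a standard normal $\zeta$. Thus $\Bin(n,a)/n$ is within distance $1/n$ of $a+v_a\zeta$. With $\psi(t)=\E|t+v_w\zeta|$, it follows that
\[
e(a,w)-e(w,w)\ge\psi(a-w)-\psi(0)-11/n\,.
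\]
The function $\psi$ is even, and $\psi'(t)=\PP(|\zeta|\le t/v_w)\ge0$ for $t\ge0$. For $t\le\eta$ we have $t/v_w\le0.3$, so $\psi'(t)\ge t/(2v_w)$. Hence $\psi(\eta)-\psi(0)\ge\eta^2/(4v_w)\ge\sigma/(800\kappa)$.
\end{proof}

The next lemma shows that any one output is acceptable for only a few sign vectors.

\begin{lemma}\label{lem:list}
For every distribution $\bq$, the set $U(\bq)\defeq\{u:f_u(\bq)\le f_u(\bp^u)+\gamma\rho\}$ has size at most $2^ke^{-s/5}$.
\end{lemma}

\begin{proof}
By rigidity, the coloring $g\chi$ determines the restriction of $g\in G$ to $S$. In particular, it determines $g\bp^\circ$ and each $g\bp^u$. Define the set of possible alignments
\[
\mathcal A\defeq\big\{g\chi:\ g\in G,\ \|\bq-g\bp^\circ\|_1\le4\sqrt\lambda\,\rho\big\}\,,
\]
which does not depend on $u$. Two of its members differ on at most $t=8\sqrt\lambda\,\rho\cdot2sM$ elements, and $t\le16s/(\sqrt{C_1}\lambda\kappa^2)$ by \eqref{eq:cond}. Since $M\le n$,
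\begin{equation}\label{eq:align}
|\mathcal A|\le(NM+1)^t\le2^{\lambda t}\le e^{\gamma^2s/4}\,.
\end{equation}

Fix $u\in U(\bq)$, draw the histogram $X$ of $n$ samples from $\bq$, and consider three events.
\begin{enumerate}
\item[(i)] $T_u(X)\le f_u(\bq)+\gamma\rho$.
\item[(ii)] $|X(A)/n-\bq(A)|\le\sqrt\lambda\,\rho$ for every $A\subseteq\D$ with $|A|\le s$.
\item[(iii)] $\|X/n-g\bp^u\|_1\ge\E_\bq\|X/n-g\bp^u\|_1-\gamma\rho$ for every $g\chi\in\mathcal A$.
\end{enumerate}
By \eqref{eq:mcd} and \eqref{eq:align}, events (i) and (iii) each fail with probability at most $e^{-\gamma^2s/4}<1/3$. By Hoeffding's inequality, (ii) fails with probability at most $2(N+1)^se^{-2\lambda s}<1/3$. Fix an outcome in which all three hold, and let $\bw=g\bp^u$ attain the minimum that defines $T_u$.

Lemma~\ref{lem:coord} gives $f_u(\bp^u)\le\E_\bw\|X/n-\bw\|_1\le2\rho$, so $\|X/n-\bw\|_1\le3\rho$ by (i). Every distribution $\mathbf v$ satisfies $\|\mathbf v-\bw\|_1=2\max_{A\subseteq gS}(\bw(A)-\mathbf v(A))$. Hence (ii) gives $\|\bq-\bw\|_1\le3\rho+2\sqrt\lambda\,\rho$. As $\|\bw-g\bp^\circ\|_1\le\rho$ and $\lambda\ge4$, we conclude that $g\chi\in\mathcal A$. Now (iii), (i) and $u\in U(\bq)$ yield
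\[
\E_\bq\|X/n-\bw\|_1\le f_u(\bp^u)+3\gamma\rho\le\E_\bw\|X/n-\bw\|_1+3\gamma\rho\,.
\]
Let $z$ be the number of $x\in gS$ with $|\bq_x-\bw_x|\ge\eta$. Coordinates outside $gS$ contribute a nonnegative amount to the left side and nothing to the right side. Summing Lemma~\ref{lem:coord} over $gS$ therefore gives
\[
\frac{z\sigma}{800\kappa}\le3\gamma\rho+\frac{11s}{n}=3\gamma\rho+11\rho^2\le4\gamma\rho\,,
\]
and so $z\le s/100$.

If $|\bq_{gx_i}-\bw_{gx_i}|<\eta$, then $u_i$ is the sign of $\bq_{gx_i}-\bp^\circ_{x_i}$. Thus $u$ is within Hamming distance $s/100$ of a sign vector determined by $\bq$ and a member of $\mathcal A$. Since $0.49s\le k\le s/2$, Hoeffding's inequality bounds the size of such a ball by $2^ke^{-0.22s}$. Multiplying by \eqref{eq:align} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
The chi-squared divergence of $\bp^u$ from $\bp^\circ$ is at most $2s^2\eta^2=s/(50\kappa n)$. So the likelihood ratio of $\kappa n$ samples has second moment at most $e^{s/50}$ under $\bp^\circ$. For uniformly random $u$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:list} give
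\[
\E_u\,\PP_{\bp^u}\big(u\in U(\hp)\big)\le\Big(e^{s/50}\,\E_{\bp^\circ}\frac{|U(\hp)|}{2^k}\Big)^{1/2}\le e^{-0.09s}\le e^{-s/12}\,.
\]
Choose $u$ for which the probability is at most this average, and take $\bp=\bp^u$ and $f=f_u$.
\end{proof}

\section{Guarantees of $\reduce$}\label{app:reduce}

We use the following sharpening of a theorem of Cameron \cite{Cam81}.

\begin{theorem}[Theorem 1.1 in \cite{Mar02}]\label{thm:maroti}
A primitive permutation group $P$ of degree $m\ge2$ satisfies one of the following.
\begin{enumerate}
\item[(a)] $\Alt(v)^r\le P\le\Sym(v)\wr\Sym(r)$, in the product action on $r$-tuples of $k$-subsets of $[v]$, and $m=\binom vk^r$.
\item[(b)] $P$ is one of the Mathieu groups $M_{11},M_{12},M_{23},M_{24}$ in its $4$-transitive action.
\item[(c)] $|P|\le m^{1+\lfloor\log_2m\rfloor}$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:primitive}
Let $P$ be primitive and not giant on $2\le m\le N$ points. There is a list of distinct points, each with a color in $[b]$, such that every prefix of the list is a $P$-rigid coloring, and only the identity of $P$ fixes all listed points.
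\end{lemma}

\begin{proof}
If $m\le b$, which includes case (b), list all points with distinct colors. In case (c), repeatedly list a point that is moved by the pointwise stabilizer of the points listed so far, and give it a new color. Each step at least halves this stabilizer, so at most $\log_2|P|\le\lambda(\lambda+1)\le b$ colors are used.

There remains case (a) with $m>b$. Here $r\le\lambda$, and by taking complements we may assume $1\le k\le v/2$. Also $(r,k)\ne(1,1)$, since $P$ is not giant. View each point as a subset of $[r]\times[v]$, and call points $A,A'$ adjacent if $|A\setminus A'|=1$. The group $P$ preserves adjacency. For each $a\in[r]$ we define an induced path in this graph, holding all unmentioned coordinates constant.
\begin{itemize}
\item If $k\ge2$, coordinate $a$ runs through the sets $\{j,\dots,j+k-1\}$ for $j=1,\dots,v-k+1$.
\item If $k=1$, coordinate $a$ and one other coordinate run through $(1,1),(2,1),(2,2),(3,2),\dots,(v,v)$.
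\end{itemize}
Each element of $\{a\}\times[v]$ is the unique element of $A\setminus A'$ for two neighbors $A,A'$ on path $a$; in the first case this uses $k\le v/2$. So only the identity fixes every point of every path.

List the paths one after another, each in its own order, and skip points that are already listed. On path $a$, use color $2a-1$ for the initial point and color $2a$ for the others. Let $g\in P$ preserve a colored prefix. We show by induction along the prefix that $g$ fixes each point $A$ in it. An odd color occurs only once, so suppose $A$ has color $2a$. Its predecessor $A'$ on path $a$ was listed earlier and is fixed. Then $gA$ lies on path $a$ and is adjacent to $A'$. As the path is induced, $gA$ is either $A$ or the predecessor of $A'$. The latter, if it exists, is already fixed by $g$, so $gA=A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
\emph{The subgroups.} We first justify Line~\ref{line:inherit}. Let $O$ be a large orbit of $H_i$. Since $H_{i+1}$ is normal in $H_i$, its action on the cells of $O$ is trivial or giant. In the first case, all its orbits in $O$ are small. In the second case, each such orbit meets every cell, and the action on the intersections is giant.

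It follows that each active orbit of round $i+1$ lies in a block of round $i$. Active orbits of round $i$ thus have size at most $N/2^i$, and there are at most $\lambda$ rounds. On termination every orbit is small or large. Orbits, primitive block actions, their kernels and their orders are computable in polynomial time \cite{Ser03}.

\emph{The coloring.} We place marks on elements, and the color of an element is its set of marks. Process the rounds in order, and the active orbits of each round one at a time. An active orbit of round $i$ is handled as follows.
\begin{itemize}
\item If the action on its blocks is not giant, go through the list of blocks given by Lemma~\ref{lem:primitive}. For a block of color $a$, place the mark $(i,a)$ on one of its elements.
\item If the action is giant, the blocks have more than $b$ elements. Assign them distinct strings in $\{0,1\}^\lambda$. For a block with string $w$, place the marks $(i,j,w_j)$, $j\in[\lambda]$, on $\lambda$ distinct elements of it.
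\end{itemize}
In a block with more than $b=2\lambda^2$ elements, we use elements that have no mark yet. This is possible because its earlier marks come only from the blocks that contain it, so there are at most $\lambda^2$ of them. A block with at most $b$ elements contains no later block. Hence every element gets at most two marks. There are $O(\lambda^3)$ possible marks, and so $O(\lambda^6)$ colors.

Call the marking of one block a \emph{step}. We claim that the coloring is $G$-rigid after every step, and that its stabilizer lies in $H_{i+1}$ once round $i$ is complete. Suppose $g\in G$ preserves the coloring after a step of round $i$. Then it preserves the marks of the earlier rounds, so by induction $g\in H_i$ and $g$ fixes the elements carrying those marks. In particular, $g$ permutes the blocks of each active orbit of $H_i$. It fixes every block marked so far in round $i$, either by Lemma~\ref{lem:primitive} or because the strings are distinct. No mark of round $i$ occurs twice in one such block, so $g$ fixes the marked elements. When the round is complete, $g$ fixes all its blocks, by the last assertion of Lemma~\ref{lem:primitive} or because all blocks carry strings. This proves the claim.

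A step increases the size by at most $\lambda$. Stop as soon as the size reaches $s$. If this never happens, the final coloring has size less than $s$ and its stabilizer lies in $H$.
\end{proof}

\section{Proof for Lemma~\ref{lem:tables}}\label{app:tables}

For a large orbit $O$, let $\pi_O$ be the action of $H$ on its cells. Put two large orbits in the same \emph{class} if their actions have the same kernel. The images of these actions are then isomorphic alternating or symmetric groups of degree greater than $6$. Such an isomorphism is induced by a bijection of the underlying sets \cite{DM96}, so the cells of the orbits in a class correspond $H$-equivariantly. We call the union of a family of corresponding cells a \emph{bundle}.

Suppose class $\cC$ has $r_\cC$ orbits and $m_\cC>b$ bundles, each of size $d_\cC\le br_\cC$. Let $\pi_\cC$ be the action on its bundles. We first show that each class can be moved separately.

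\begin{lemma}\label{lem:indep}
Let $H_\cC$ be the subgroup of $H$ that fixes every element outside the orbits of $\cC$. Then $\pi_\cC(H_\cC)\ge\Alt(m_\cC)$.
\end{lemma}

\begin{proof}
For a normal subgroup $J$ of $H$, the image $\pi_\cC(J)$ is trivial or contains $\Alt(m_\cC)$. Call $J$ \emph{full} in the second case. The intersection of two full subgroups is full, because it contains their commutator and $\Alt(m_\cC)$ is perfect. So it suffices to show that the pointwise stabilizer $J$ of any one orbit $O\notin\cC$ is full.

Suppose it is not. Let $J'=H$ if $O$ is small, and $J'=\ker\pi_O$ if $O$ is large. Then $\pi_\cC(J')$ is a quotient of $J'/J$. This group embeds in a direct power of $\Sym(b)$, so its composition factors have order at most $b!<m_\cC!/2$. Hence $J'$ is not full. If $O$ is small, this is a contradiction. If $O$ is large, then $\ker\pi_O\le\ker\pi_\cC$. Proper quotients of $\pi_O(H)$ have order at most $2$, so the two kernels are equal, which contradicts $O\notin\cC$.
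\end{proof}

A permutation of the bundles may also rearrange the elements within them. We avoid this by using permutations of large prime order.

\begin{lemma}\label{lem:straight}
If $d_\cC\le\lambda$, then all but at most $2\lambda$ bundles of $\cC$ form the rows of a table whose even row permutations lie in $H$.
\end{lemma}

\begin{proof}
Choose a prime $\ell\in(\lambda,2\lambda]$ and a bundle $V$. Choose $t=\lfloor(m_\cC-1)/(\ell-1)\rfloor\ge2$ cycles of length $\ell$ on the bundles, any two of which share exactly $V$. They cover all but fewer than $\ell$ bundles. Each cycle is even, so it has a preimage in $H_\cC$ by Lemma~\ref{lem:indep}. Raising this preimage to a suitable power coprime to $\ell$, we obtain $g_j\in H_\cC$ whose order is a power of $\ell$ and which induces an $\ell$-cycle on the bundles of the $j$th cycle.

A permutation whose order is a power of $\ell$ acts trivially on every invariant set of size less than $\ell$. Since $d_\cC<\ell$, it follows that $g_j$ fixes all bundles outside its cycle pointwise, and that $g_j^\ell=1$. Order the elements of $V$ arbitrarily, and transfer this order to $g_j^aV$ by $g_j^a$, for $j\in[t]$ and $a\in[\ell-1]$. These bundles are distinct, so we obtain a table in which each $g_j$ is a row permutation.

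If the supports of two permutations meet in exactly one point, their commutator is a $3$-cycle on that point and its two images. Applied to $g_j^a$ and $g_{j'}^{a'}$ with $j\ne j'$, this gives a $3$-cycle on the rows $V$, $g_j^aV$ and $g_{j'}^{a'}V$. These triples form a connected hypergraph on the rows, so the $3$-cycles generate all even row permutations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tables}]
Take the table of Lemma~\ref{lem:straight} for each class with $d_\cC\le\lambda$. The construction uses kernels, stabilizers and preimages, all computable in polynomial time \cite{Ser03}. To match the cells within a class, note that the stabilizer of a cell fixes exactly one cell of each orbit of the class.

Fix $L\ge2$, and choose $t_\cC\defeq\min(m_\cC,L^{d_\cC})$ bundles in each class. A \emph{site} is a small orbit or a cell of a chosen bundle. The sites are disjoint, and class $\cC$ has $r_\cC t_\cC$ of them. We compare their number with $\Phi(L)$.
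\begin{itemize}
\item A small orbit contributes at most $b$ to $\Phi(L)$.
\item A class with $d_\cC>\lambda$ has $t_\cC=m_\cC$, and contributes $d_\cC m_\cC\le br_\cC t_\cC$.
\item A class with $d_\cC\le\lambda$ contributes at most $2\lambda^2+d_\cC t_\cC\le2br_\cC t_\cC$.
\end{itemize}
So there are at least $\Phi(L)/(2b)\ge s$ sites. Select $s$ of them, and mark one element of each with a star.

In class $\cC$, let $d'=\min(d_\cC,\lambda)$, so that $L^{d'}\ge t_\cC$. Assign distinct strings in $[L]^{d'}$ to the bundles that contain a selected site. In a bundle with string $w$, place the marks $(j,w_j)$, $j\in[d']$, on distinct elements. The resulting coloring has $O(\lambda L)$ colors and size between $s$ and $(\lambda+1)s$.

Suppose $g\in H$ preserves this coloring. It permutes the bundles of each class, so it fixes every bundle that has a string, together with the elements that spell the string. It also preserves every orbit. Therefore it maps each selected site to itself and fixes the one starred element there. The coloring is $H$-rigid.
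\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Weak PML for a group}

For $L\in[n]$, let $h=\lambda/L$ and $\bR\defeq\{e^{-jh}:0\le j<L\}$. Given a distribution $\bp$, put $\bp'_x=\max(\bp_x,e^{-\lambda})$. Its \emph{rounding} $\bq^*\in\bR^\D$ is obtained by rounding each $\bp'_x$ up to $\bR$. Then
\begin{equation}\label{eq:round}
\bp'\le\bq^*\le e^h\bp'\qquad\text{and}\qquad1\le\|\bp'\|_1\le1+1/n\,.
\end{equation}
Let $\PP(\bp,y)$ be the probability of the histogram $y$. For a subgroup $A\le G$, let $\PP_A(\bp,y)$ be the average of $\PP(g\bp,y)$ over $g\in A$. The following definition extends the weak approximate PML of \cite{CJSS22} to groups and to randomized rules.

\begin{defn}\label{def:weak}
Let $\beta\in(0,1]$. A randomized map $\hq$ from histograms to $\bR^\D$ is a \emph{$\beta$-weak PML for $A$} if, for every histogram $y$, every $\bq\in\bR^\D$ and every rounding $\bq^*$,
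\[
\PP\big(\hq(y)\in A\bq\big)\le\frac1\beta\cdot\frac{\PP_A(\bar\bq,y)}{\PP_A(\bar\bq^*,y)}\,.
\]
\end{defn}

\begin{lemma}\label{lem:weak}
Let $\hq$ be a $\beta$-weak PML for $A\le G$, and let $\hp=\hq/\|\hq\|_1$. For $f,\epsilon,\delta,c$ as in Theorem~\ref{thm:upper},
\[
\PP_\bp\big(|f(\hp)-f(\bp)|\ge2\epsilon\big)\le\delta^{1-c}\exp\Big(2+\frac{nh^2}{8c}\Big)\frac{Z_A(L)}{\beta}\,.
\]
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. Let $\bq^*$ be the rounding of $\bp$. For $x\sim\bar\bq^*$, the variable $\log(\bar\bp'_x/\bar\bq^*_x)$ has nonpositive mean and, by \eqref{eq:round}, lies in an interval of length $h$. Hoeffding's lemma gives $\E(\bar\bp'_x/\bar\bq^*_x)^{1/c}\le e^{h^2/(8c^2)}$. Also $\bp\le(1+1/n)\bar\bp'$. By H\"older's inequality, every function $F$ from histograms to $[0,1]$ therefore satisfies
\begin{equation}\label{eq:cont}
\E_\bp F\le e\,\E_{\bar\bp'}F\le e^{1+nh^2/(8c)}\big(\E_{\bar\bq^*}F\big)^{1-c}\,.
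\end{equation}

Let $\Gamma(y)$ be the probability that $|\widehat f(gy)-f(\bp)|<\epsilon$ for uniformly random $g\in A$. This function is $A$-invariant, and $\E_\bp\Gamma\ge1-\delta$. Call an orbit $A\bq\subseteq\bR^\D$ \emph{bad} if $|f(\bar\bq)-f(\bp)|\ge2\epsilon$. For a bad orbit, the guarantee of $\widehat f$ gives $\E_{\bar\bq}\Gamma\le\delta$. An $A$-invariant function has the same mean under $\PP$ and under $\PP_A$, so Definition~\ref{def:weak} yields
\[
\E_{\bar\bq^*}\big[\Gamma(X)\,\mathbf 1\{\hq(X)\in A\bq\}\big]\le\frac1\beta\sum_y\PP_A(\bar\bq,y)\,\Gamma(y)\le\frac\delta\beta\,.
\]
Let $F(y)$ be $\Gamma(y)$ times the probability that $\hq(y)$ lies in a bad orbit. Summing over orbits gives $\E_{\bar\bq^*}F\le Z_A(L)\delta/\beta$. The failure probability is at most $\delta+\E_\bp F$, and \eqref{eq:cont} completes the proof.
\end{proof}

An exact maximizer of $\PP_G(\bar\bq,y)$ over $\bR^\D$ is a $1$-weak PML for $G$. With the best $L$, this already gives the exponent $O(\lambda^2B_G(n)/c)$. To obtain an efficient estimator, we replace $G$ by the subgroup $A_L$ from the proof of Lemma~\ref{lem:compare}.

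\subsection{Description and guarantees of the estimator}

We write $\Poi(y;\mu)$ for the probability that independent Poisson variables with mean vector $\mu$ take the values $y$.

\begin{algorithm}[H]
\caption{$\mathrm{GroupPML}(G,y)$}\label{alg:main}
\begin{algorithmic}[1]
\State Compute the table system of Theorem~\ref{thm:structure} and the value $B'$.
\State If $B'\ge n/\lambda^2$, return the uniform distribution. Otherwise let $L>\lambda$ attain $B'$.\label{line:uniform}
\State Keep the tall tables, and treat every other element as a $1\times1$ table.
\For{each table, with $d$ columns and rows of counts $y_1,\dots,y_m\in\mathbb Z_{\ge0}^d$}
\State Find a distribution $\nu$ on $\bR^d$ that maximizes $\sum_{j}\log\sum_{\tau}\nu(\tau)\Poi(y_j;n\tau)$ to within $1/N$.\label{line:convex}
\State Independently for each $j$, set row $j$ of $\hq$ to $\tau$ with probability $\propto\nu(\tau)\Poi(y_j;n\tau)$.
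\EndFor
\State Return $\hp=\hq/\|\hq\|_1$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Line~\ref{line:convex} maximizes a concave function of $L^d\le\max(N,n)$ variables. Requiring $\nu(\tau)\ge1/(4N^2L^d)$ loses at most $1/(2N)$ and makes the gradient polynomially bounded. Projected gradient ascent therefore solves it in polynomial time.

The uniform distribution is the output of a $1$-weak PML with $L=1$. If Line~\ref{line:uniform} returns it, Lemma~\ref{lem:weak} gives the exponent $O(n\lambda^2/c)=O(\lambda^4B'/c)$.

Otherwise $h\le1$. Let $A=A_L$ and fix $y$. Let $\Pi$ be the law on $\bR^\D$ under which all rows are independent, each drawn from the distribution $\nu$ of its table. Put $W(\Pi)=\sum_\bq\Pi(\bq)\Poi(y;n\bq)$. The algorithm selects $\bq$ with probability $\Pi(\bq)\Poi(y;n\bq)/W(\Pi)$. Now $\Pi$ is constant on $A$-orbits, and $\Poi(y;n\bq)=\PP(\bar\bq,y)\Poi(n;n\|\bq\|_1)$. Hence
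\begin{equation}\label{eq:post}
\PP\big(\hq(y)\in A\bq\big)\le\PP_A(\bar\bq,y)/W(\Pi)\,.
\end{equation}

Given a rounding $\bq^*$, define $\Pi^*$ in the same way from the empirical distribution of the rows of $\bq^*$ in each table. Line~\ref{line:convex} ensures that $W(\Pi)\ge W(\Pi^*)/e$. The $A$-orbits are exactly the classes of vectors with given empirical row distributions. Among these, $A\bq^*$ is the most likely under $\Pi^*$, by the method of types \cite[Section 11.1]{CT06}. Thus $\Pi^*(A\bq^*)\ge1/Z_A(L)$, and with $z=\|\bq^*\|_1$ we get
\[
W(\Pi)\ge\frac{\PP_A(\bar\bq^*,y)\,\Poi(n;nz)}{e\,Z_A(L)}\,.
\]
By \eqref{eq:round}, $0\le z-1\le2h+3/n$. So $\Poi(n;nz)\ge e^{-n(z-1)^2/2}/(e\sqrt n)\ge e^{-O(nh^2+\lambda)}$. Together with \eqref{eq:post}, this shows that $\hq$ is a $\beta$-weak PML for $A$ with $1/\beta=Z_A(L)e^{O(nh^2+\lambda)}$.

Lemma~\ref{lem:weak} and \eqref{eq:ZPhi} now give the exponent $O(\lambda^2n/L^2+\lambda\Phi(L))/c=O(\lambda^2B'/c)$. In both cases, Lemma~\ref{lem:compare} bounds the exponent by $\widetilde O(B_G(n))/c$.
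\end{proof}

\section{Proofs for the applications}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Suppose the sets $\D_i$ exist. Those with at least three elements form a system of one-column tables, and for $L=\lceil n^\alpha\rceil$ it has $\Phi(L)\le n^{1-2\alpha+o(1)}$. By \eqref{eq:ZPhi}, $B_G(n)\le n^{1-2\alpha+o(1)}$, as required.

Conversely, this bound on $B_G(n)$ gives $B'\le n^{1-2\alpha+o(1)}$ by Lemma~\ref{lem:compare}. The value $L$ that attains $B'$ satisfies $L\ge n^{\alpha-o(1)}$ and $\Phi(L)\le n^{1-2\alpha+o(1)}$. Since $\alpha>1/4$, we have $L^2>\Phi(L)$ for large $n$, so every tall table has one column. There are at most $\Phi(L)/L\le n^{1-3\alpha+o(1)}$ tall tables, and at most $\Phi(L)$ elements lie outside them. Take these tables as the sets $\D_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
A $3$-cycle of rows in table $j$ moves $3d_j$ elements, so every table has at least $d$ columns. If some table is tall, then $\Phi(L)\ge L^d$, and otherwise $\Phi(L)=N$. Since $n/L^2+L^d\ge n^{d/(d+2)}$, we get $B'\ge\min(N,n^{d/(d+2)})$. Now apply Lemma~\ref{lem:compare}.
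\end{proof}

\paragraph{The examples in Section~\ref{sec:results}:} Let $G$ consist of all row permutations of $t$ tables that partition $\D$, each with $m$ rows and $d=O(1)$ columns. Then $Z_G(L)=\binom{m+L^d-1}{m}^t$, so $\log Z_G(L)=\widetilde\Theta(t\min(m,L^d))$ for $2\le L\le n$. Minimizing in \eqref{eq:B} gives $\epsilon_G(n)=\widetilde\Theta(\min(\epsilon_0,(t/n)^{1/(d+2)}))$, which covers the first three rows. In the last two rows, $|G|\le2^{N/2}$ for large $N$. Then $L^N/|G|\le Z_G(L)\le L^N$ gives $\log Z_G(L)=\widetilde\Theta(N)$ for $2\le L\le n$, and hence $B_G(n)=\widetilde\Theta(\min(n,N))$.

\end{document}
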